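\documentclass[a4paper,runningheads,envcountsect,envcountsame]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Gap}{\textsc{Gap}}
\newcommand{\lp}{\bar\pi}
\newcommand{\eps}{\varepsilon}

\title{No Easy Truce: On the Complexity of Stable Multi-Item Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider the vendor competition game of Lev, Oren, Boutilier and
Rosenschein. Any number of vendors, each owning at most $m$ items, post
prices to a single buyer, who breaks ties deterministically. Pure Nash
equilibria need not exist. We ask how far from stable such a market can
be, and how hard it is to tell.

For explicitly given coverage valuations, we prove that deciding whether
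a pure equilibrium exists (for some tie-breaking rule) is
$\Sigma_3^p$-complete. It remains so if we only have to distinguish
games with an exact equilibrium from games with no
$(1-\eps)\ln m$-approximate one. This factor is asymptotically tight:
for factors from the harmonic number $H_m$ up to, but excluding, $m$,
the problem is $\Sigma_2^p$-complete. An $m$-approximate equilibrium
always exists, and no smaller factor can be guaranteed.

Consequently, unless the polynomial hierarchy collapses, no efficiently
computable discrete game captures the existence of pricing equilibria to
within a factor of $(1-\eps)\ln m$, whereas a factor of $H_m$ can be
achieved.
\end{abstract}

\section{Introduction}

Picture an online marketplace in which several vendors, each with a
catalogue of products, court the same customer. The customer sees all
the prices and takes the bundle that leaves him the largest surplus. The
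vendors know his valuation, and revise their prices whenever it pays to
do so. The operator of the marketplace would like to know whether there
are prices at which the revisions stop, or at least prices at which
nobody has much to gain from another one.

If every vendor has one product, stable prices always
exist~\cite{BNP14}. Lev et al.~\cite{LOBR15} showed that this fails for
a submodular buyer and two vendors with two products each. Their main
tool was a discrete game in which the vendors choose only what to offer,
and prices are filled in by a fixed rule. They pointed out that they had
not proved the two games equivalent.

This leaves three questions about how far their analysis can be taken.
Is the failure of stability always slight, or can it be severe? Can the
stable markets be recognized? Could a better discrete game capture the
pricing game exactly?

\paragraph{Contributions}
Call a price vector an \emph{$\alpha$-equilibrium} if no vendor can
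multiply his revenue by more than $\alpha$ by changing his prices, and
let $m$ be the size of the largest catalogue. We study the problem of
distinguishing games that have an exact pure equilibrium from games that
have no $\alpha$-equilibrium. The buyer has an explicitly given coverage
valuation, the number of vendors is part of the input, and ties may be
broken by any deterministic rule. Our main result
(Theorem~\ref{thm:main}) is that the problem has two thresholds. For
every fixed $\eps>0$:
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
factor & complexity\\
\hline
$\alpha=1$, or $1\le\alpha\le(1-\eps)\ln m$ & $\Sigma_3^p$-complete\\
$H_m\le\alpha<m$ & $\Sigma_2^p$-complete\\
$\alpha\ge m$ & trivial, as an $\alpha$-equilibrium always exists\\
\hline
\end{tabular}
\end{center}
Here $H_m=1+1/2+\dots+1/m=\ln m+O(1)$. In the first row $m$ grows with
the input, while the second row is hard for every fixed $m\ge2$. In
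particular, for every $m\ge2$ and $\alpha<m$ we construct a market with
no $\alpha$-equilibrium. Only one of its vendors owns more than one item
(Theorem~\ref{thm:example}).

The first row limits every approach based on an intermediate discrete
game. When payoffs can be computed efficiently, the existence of a pure
equilibrium is a $\Sigma_2^p$ property. Unless the polynomial hierarchy
collapses, such a game must therefore lose a factor of $(1-o(1))\ln m$
in stability. We show that a loss of $H_m$ is achievable
(Corollary~\ref{cor:surrogate}).

The main obstacle in the lower bounds is underpricing. A vendor profits
from displacing his rivals only to the extent that they are expensive,
and in an $\alpha$-equilibrium they may charge just a $1/\alpha$
fraction of what they could. Paying for this slack directly would leave
only the square roots of the factors above. To reach $\ln m$, we arrange
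the vendors in a tree, and show that stability would force the discounts
to deepen at every level. To reach $m$, we let one vendor face so many
small rivals that displacing them is lucrative even after their
discounts.

\section{Previous Work}

Babaioff, Nisan and Paes Leme~\cite{BNP14} introduced the game with one
item per vendor. They proved that it has an efficient pure equilibrium
for every monotone valuation, provided that the buyer breaks ties in
favor of supersets. They also asked for a characterization of equilibria
when several vendors own several items. The closest work to ours is that
of Lev et al.~\cite{LOBR15}, whose model we use unchanged. Besides their
non-existence example, they proved a logarithmic bound on the price of
anarchy of the games that have pure equilibria. Our results determine
the complexity of membership in that class of games. Babaioff, Paes Leme
and Sivan~\cite{BPS15} showed non-existence even for identical items,
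and studied best-response dynamics. We know of no earlier tight bound on
approximate equilibria in this game, and of no completeness result for
its existence problem.

Related models add budgets~\cite{BLS16} or several buyers~\cite{BR19}.
Caragiannis et al.~\cite{CCK15} proved that equilibrium existence is
NP-hard for single-product vendors who face many buyer types. Chaudhury
et al.~\cite{CGSS26} gave a data market, again with many buyers, that
has no $1.363$-approximate equilibrium.

Pricing by a \emph{single} leader, against fixed rival prices and a
follower who solves an NP-hard problem, was shown to be
$\Sigma_2^p$-complete by B\"ohnlein et al.~\cite{BSS23}, and for many
natural follower problems by Gr\"une et al.~\cite{GHRW25}. Two devices
that we use appear in that line of work: encoding an assignment in the
prices of pairs of literals, and letting the buyer evade high prices by
satisfying a formula. Equilibrium existence is $\Sigma_2^p$-hard for
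games among Stackelberg leaders~\cite{CDFLS19}, and
$\Sigma_2^p$-complete for games given by circuits~\cite{SV12}.

We also borrow some standard tools. Lemma~\ref{lem:uniform} is the
uniform-price argument of Balcan, Blum and Mansour~\cite{BBM08}. The
harmonic function in Section~\ref{sec:three} is modeled on the tight
examples in~\cite{BNP14,LOBR15}. The conflict graph in
Section~\ref{sec:star} is that of Feige et al.~\cite{FGLSS96}.

\section{Preliminaries --- Approximate Equilibria in the VC Game}

In a \emph{vendor competition (VC) game} there are $k$ vendors with
disjoint, nonempty item sets $A_1,\dots,A_k$. We write
$A^*=\bigcup_iA_i$ and $m=\max_i|A_i|$. Vendor $i$ chooses prices
$p_i\in\R_+^{A_i}$, and $\p=(p_i,\p_{-i})$ is the resulting price
vector. For a bundle $S\subseteq A^*$, let $p(S)$ be its total price,
and let $p_i(S)=p(S\cap A_i)$.

\paragraph{The buyer}
The buyer has a non-decreasing valuation $v:2^{A^*}\to\R_+$ with
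$v(\emptyset)=0$. His utility is $u_b(S,\p)=v(S)-p(S)$. Let $U(\p)$ be
its maximum over $S$, and let $D(\p)$ be the family of maximizers, which
we call \emph{demanded}. He buys $X(\p)\in D(\p)$, where $X$ is a
deterministic \emph{decision function}. It is \emph{maximal} if $X(\p)$
is always inclusion-maximal in $D(\p)$. An item priced at $v(A^*)+1$ is
never demanded, and we call it \emph{withheld}.

A \emph{coverage valuation} is given by a list of nonempty subsets of
$A^*$, called \emph{needs}, with positive rational weights. A bundle
\emph{meets} a need if it intersects it, and its value is the total
weight of the needs it meets. Such valuations are non-decreasing and
submodular.

\paragraph{The existence problem}
Vendor $i$ earns $u_i(\p)=p_i(X(\p))$. For $\alpha\ge1$, the vector $\p$
is an \emph{$\alpha$-equilibrium} if
$u_i(q,\p_{-i})\le\alpha\,u_i(\p)$ for all $i$ and all
$q\in\R_+^{A_i}$. A $1$-equilibrium is a pure Nash equilibrium. A game
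\emph{admits} an $\alpha$-equilibrium if it has one for some decision
function.

\begin{definition}
Let $\alpha:\mathbb{N}\to[1,\infty)$. An instance of $\Gap_\alpha$ is a
VC game with a coverage valuation. It is a yes-instance if it admits a
pure Nash equilibrium, and a no-instance if it admits no
$\alpha(m)$-equilibrium.
\end{definition}
As usual, such a promise problem belongs to a complexity class if some
language in the class contains all of its yes-instances and none of its
no-instances. The case $\alpha\equiv1$ is the exact existence problem.

\begin{theorem}\label{thm:main}
Let $\alpha:\mathbb{N}\to[1,\infty)$.
\begin{enumerate}
\item[(a)] If for some $\eps>0$ we have $\alpha(m)\le(1-\eps)\ln m$ for
all large $m$, then $\Gap_\alpha$ is $\Sigma_3^p$-complete.
\item[(b)] If $\alpha(m)\ge H_m$ for all $m$, and $\alpha(m)<m$ for some
$m$, then $\Gap_\alpha$ is $\Sigma_2^p$-complete.
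\item[(c)] If $\alpha(m)\ge m$ for all $m$, then $\Gap_\alpha$ has no
no-instances.
\end{enumerate}
The yes-instances produced by our reductions have a pure Nash
equilibrium for every maximal decision function.
\end{theorem}
Part (a) follows from Proposition~\ref{prop:in3} and
Theorem~\ref{thm:three}, part (b) from Proposition~\ref{prop:in2} and
Theorem~\ref{thm:two}, and part (c) from Proposition~\ref{prop:exist}.

\paragraph{Results that we use}
Deciding a sentence $\exists x\,\forall y\,\exists z\,\phi(x,y,z)$, with
$\phi$ in CNF, is $\Sigma_3^p$-complete~\cite{Sto76,Wra76}. A feasible
finite system of weak and strict rational linear inequalities has a
solution whose bit-size is polynomial in the number of variables and the
largest bit-size of a single inequality~\cite[Ch.~10]{Sch86}. We call
this the \emph{small-solution bound}. In Section~\ref{sec:star} we will
also need the following theorem.

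\begin{theorem}[\cite{KL94,HRT07}]\label{thm:pcp}
There is a constant $\gamma\in(0,1)$ such that, given a 3-CNF formula
$\psi(x,y)$, it is $\Sigma_2^p$-hard to distinguish between two cases.
\emph{Yes:} for some $x$, every $y$ satisfies at most a $1-\gamma$
fraction of the clauses. \emph{No:} for every $x$, some $y$ satisfies
all the clauses.
\end{theorem}

\paragraph{Best responses}
Let $R_i(\p)$ be the supremum of $q(S\cap A_i)$ over all
$q\in\R_+^{A_i}$ and all $S\in D(q,\p_{-i})$. The next lemma shows that
a vendor can approach this revenue however ties are broken. It also
shows that a bundle that would pay him much more must be far from
demanded.

\begin{lemma}\label{lem:discount}
For every decision function, $\sup_qu_i(q,\p_{-i})=R_i(\p)$. Moreover,
every bundle $S$ satisfies
\begin{equation}\label{eq:slack}
\sqrt{U(\p)-u_b(S,\p)}\ \ge\ \sqrt{p_i(S)}-\sqrt{R_i(\p)}.
\end{equation}
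\end{lemma}
\begin{proof}
Let $\sigma=U(\p)-u_b(S,\p)$. Take $\theta\in(0,1)$ and any
$S'\in D(\theta p_i,\p_{-i})$. Then
$u_b(S',\p)+(1-\theta)p_i(S')\ge u_b(S,\p)+(1-\theta)p_i(S)$, and so
\[
p_i(S)\le p_i(S')+\frac{\sigma}{1-\theta}
\le\frac{R_i(\p)}{\theta}+\frac{\sigma}{1-\theta}.
\]
The infimum of the right side over $\theta$ is
$(\sqrt{R_i(\p)}+\sqrt\sigma)^2$, which gives~\eqref{eq:slack}. Now
apply the first inequality at the prices $(q,\p_{-i})$ to a demanded
bundle $S$, so that $\sigma=0$. It shows that the prices $\theta q$ earn
at least $\theta\,q(S\cap A_i)$ under any decision function. Letting
$\theta\to1$ proves the first claim.\qed
\end{proof}

We call a pair $(\p,B)$ an \emph{$\alpha$-stable outcome} if
$B\in D(\p)$ and $R_i(\p)\le\alpha\,p_i(B)$ for all $i$. By the lemma,
$\p$ is an $\alpha$-equilibrium exactly when $(\p,X(\p))$ is
$\alpha$-stable. Hence a game admits an $\alpha$-equilibrium if and only
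if it has an $\alpha$-stable outcome. Enlarging $B$ within $D(\p)$
preserves stability, so the decision function can then be taken to be
maximal.

\section{A Class of Tree Markets}

Both of our lower bounds use markets of one form. The buyer needs one
item from every vendor, but by buying several items from one vendor he
may be able to do without some of the others.

\begin{definition}[Tree market]
The vendors are the \emph{nodes} of a rooted tree, together with any
number of \emph{selectors}. A selector owns two items, the two
\emph{literals} of a Boolean variable. A leaf owns one item. For a fixed
$h\ge2$, the items of each internal node $i$ are divided into nonempty
\emph{parts} $A_i^1,\dots,A_i^h$. There are three kinds of needs.
\begin{enumerate}
\item Each vendor $i$ has a \emph{private need} $A_i$, of weight
$\rho_i>0$. For selectors, $\rho_i=W$.
\item Each child $c$ of a node $i$ has $h$ \emph{soft needs}
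$A_c\cup A_i^1,\dots,A_c\cup A_i^h$, each of weight $w_c>0$.
\item Each internal node $i$ has a list, possibly empty, of \emph{hard
needs} of weight $W$. Each consists of the entire item sets of two or
more children of $i$, and possibly of some items of $i$ and some
literals.
\end{enumerate}
The \emph{list price} is $\lp_i=\rho_i$ for the root and the selectors,
and $\lp_c=\rho_c+(h-1)w_c$ for the other nodes. We set $W=h\Pi$, where
$\Pi$ is the sum of the list prices of the nodes.
\end{definition}

A vendor is \emph{absent} from $S$ if $S$ contains none of his items. A
\emph{transversal} is a bundle with exactly one item of each vendor. A
transversal meets every need, and a bundle with at most one absent
vendor meets every hard need.

The buyer minimizes $\cost(S,\p)=v(A^*)-u_b(S,\p)$, which is the price
of $S$ plus the weight of the unmet needs. Attribute each payment, and
each unmet private or soft need, to its vendor. The cost is then $W$
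times the number of unmet hard needs, plus the sum over all vendors $i$
of the \emph{charge}
\begin{equation}\label{eq:charge}
\begin{cases}
p_i(S)&\text{if $i$ is not absent,}\\
\lp_i&\text{if $i$ is absent and is the root or a selector,}\\
\lp_i-(j-1)w_i&\text{if $i$ is absent and $S$ meets $j$ parts of his parent.}
\end{cases}
\end{equation}

We first describe the stable outcomes. Throughout, $\pi_i$ denotes the
lowest price of an item of vendor $i$ under $\p$.

\begin{lemma}\label{lem:structure}
Let $(\p,B)$ be an $\alpha$-stable outcome of a tree market, where
$1\le\alpha<h$.
\begin{enumerate}
\item $B$ is a transversal, and for every vendor $i$ we have
$p_i(B)=\pi_i$ and $\rho_i/\alpha\le\pi_i\le\lp_i$.
\item If $c$ is a child of $i$, then
$\alpha\pi_c\ge\min\{w_c,\ (\sqrt h-\sqrt\alpha)^2\pi_i\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If vendor $i$ sets a uniform price below $\rho_i$, then he is absent
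from no demanded bundle. Hence $R_i(\p)\ge\rho_i$, and
$p_i(B)\ge\rho_i/\alpha>0$. So no vendor is absent from $B$, and
$p_i(B)\ge\pi_i$ for all $i$. A transversal of cheapest items costs
$\sum_i\pi_i$, so all these inequalities are equalities. As $\pi_i>0$,
the bundle $B$ is a transversal. Removing the item of $i$ from $B$
changes the cost by $\lp_i-\pi_i$, which must be non-negative.

For the second part, let $c$ set a uniform price $q$ below the stated
minimum. Suppose that he is absent from a demanded bundle $S$. If $S$
missed a part of $A_i$, adding an item of $c$ would gain at least
$w_c>q$. So $S$ contains at least $h$ items of $i$, and
$p_i(S)\ge h\pi_i$. Since $R_i(\p)\le\alpha\pi_i$,
inequality~\eqref{eq:slack} gives
\[
\cost(S,\p)-\cost(B,\p)\ge(\sqrt h-\sqrt\alpha)^2\pi_i>q.
\]
The deviation leaves the cost of $S$ unchanged, and raises that of $B$
by at most $q$. This contradicts the choice of $S$. Thus
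$q\le R_c(\p)\le\alpha\pi_c$ for every such $q$.\qed
\end{proof}

Call a bundle \emph{regular} if it meets all the hard needs and contains
at most one literal of each selector. A \emph{list pricing} is a price
vector in which each node offers exactly one item, and each selector
offers one or both literals. Offered items are priced at their owner's
list price, and all other items are withheld.

\begin{lemma}\label{lem:regular}
Let $\p$ be a list pricing, or the price vector of an $\alpha$-stable
outcome with $\alpha<h$. If a node $i$ changes his prices to $q$, then
every bundle in $D(q,\p_{-i})$ is regular.
\end{lemma}
\begin{proof}
In both cases every vendor's lowest price under $\p$ is at most his list
price, and every selector's lowest price exceeds $W/h=\Pi$. Let
$\Lambda$ be the sum of the selectors' lowest prices. Take a bundle $S$,
and let $T=S\cap A_i$. Each selector is charged at least his lowest
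price. So if $S$ is not regular, it costs more than $q(T)+\Lambda+\Pi$.
The bundle consisting of $T$ and a cheapest item of every other vendor
costs at most $q(T)+\Lambda+\Pi$.\qed
\end{proof}

Finally, a list pricing can be upset only by an internal node who sells
several items.

\begin{lemma}\label{lem:list}
Let $\p$ be a list pricing. Suppose that $q(S\cap A_i)\le\lp_i$ whenever
$i$ is an internal node, $S\in D(q,\p_{-i})$ and $|S\cap A_i|\ge2$. Then
$\p$ is a pure Nash equilibrium for every maximal decision function.
\end{lemma}
\begin{proof}
Consider a bundle of offered items. It has at most one item of each
node, so by~\eqref{eq:charge} every vendor is charged at least his list
price. Transversals of offered items attain this bound, and bundles with
both literals of a selector exceed it. Hence the maximal demanded
bundles are the transversals of offered items, and vendor $i$ earns
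$\lp_i$.

Let vendor $i$ deviate to $q$, and let $S\in D(q,\p_{-i})$. By the
hypothesis we may assume that $S$ has at most one item of each node. It
then costs at least $q(S\cap A_i)+\sum_{i'\ne i}\lp_{i'}$. Buying one
offered item from every vendor except $i$ costs $\sum_{i'}\lp_{i'}$.
Therefore $q(S\cap A_i)\le\lp_i$.\qed
\end{proof}

\paragraph{Discussion}
In the \emph{price-moderated} (PMVC) game of Lev et al.~\cite{LOBR15},
each vendor chooses a set of items to offer. Each offered item is sold
at its marginal value with respect to all the other offered items. In a
tree market, \emph{every} transversal is an equilibrium of that game: a
deviating vendor earns $\lp_i$ from any single item, and nothing from
two or more. The PMVC game therefore sees none of the instability that
we construct below.

\section{Equilibrium Analysis}

We begin with the upper bounds in Theorem~\ref{thm:main}. We then prove
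the lower bound at the first threshold, and draw its consequence for
discrete games.

\subsection{Existence of approximate equilibria}

Let $U_i^-(\p)=\max\{u_b(S,\p):S\cap A_i=\emptyset\}$, and let
$M_i(\p)=U(0,\p_{-i})-U_i^-(\p)$. This is what free access to the items
of vendor $i$ is worth to the buyer. It is continuous in $\p$, and lies
in $[0,v(A^*)]$.

\begin{lemma}\label{lem:uniform}
$R_i(\p)\le M_i(\p)\le H_m\,R_i(\p)$.
\end{lemma}
\begin{proof}
If $S\in D(q,\p_{-i})$, then
$U_i^-(\p)\le U(q,\p_{-i})\le U(0,\p_{-i})-q(S\cap A_i)$. This gives the
first inequality. For the second, let $i$ set a uniform price $t$. The
buyer's optimal utility is continuous and piecewise linear in $t$, and
falls from $U(0,\p_{-i})$ to $U_i^-(\p)$. Away from the breakpoints its
slope is $-j(t)$, where $j(t)$ is the number of items of $i$ in a
demanded bundle. Since $t\,j(t)\le R_i(\p)$, we can have $j(t)\ge j$
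only if $t\le R_i(\p)/j$. Thus
$M_i(\p)=\int_0^\infty j(t)\,dt\le\sum_{j=1}^mR_i(\p)/j$.\qed
\end{proof}

\begin{proposition}\label{prop:exist}
Every VC game with a non-decreasing valuation admits an $m$-equilibrium.
For $\alpha>m$, it has an $\alpha$-equilibrium for every decision
function.
\end{proposition}
\begin{proof}
Let $\alpha>m$. For $\mathbf t\in[0,v(A^*)]^k$, let $\p$ be the vector
in which each vendor $i$ sets the uniform price $t_i$. By Brouwer's
theorem, there is a $\mathbf t$ with $t_i=M_i(\p)/\alpha$ for all $i$.
Take any $B\in D(\p)$. If $M_i(\p)>0$, then
$U(\p)\ge U(0,\p_{-i})-mt_i>U_i^-(\p)$, so $B$ contains an item of $i$.
Hence $M_i(\p)\le\alpha\,p_i(B)$ for all $i$, and $(\p,B)$ is
$\alpha$-stable by Lemma~\ref{lem:uniform}.

Now let $\alpha$ decrease to $m$, along a sequence on which $B$ is
constant and $\p$ converges. In the limit, $B\in D(\p)$ and
$M_i(\p)\le m\,p_i(B)$ for all $i$.\qed
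\end{proof}

\subsection{Certificates of stability}

\begin{proposition}\label{prop:in2}
There is a language $\mathcal L\in\Sigma_2^p$ that contains every
coverage game admitting a pure Nash equilibrium, and contains only games
admitting an $H_m$-equilibrium.
\end{proposition}
\begin{proof}
Let $\mathcal L$ consist of the games in which some $\p$ and
$B\in D(\p)$ satisfy $M_i(\p)\le H_m\,p_i(B)$ for all $i$. Both
inclusions follow from Lemma~\ref{lem:uniform}. A game is in
$\mathcal L$ if and only if there are bundles $B$ and
$S_i\subseteq A^*\setminus A_i$, and prices $\p\ge0$, such that for all
$S$ and $i$,
\[
u_b(S,\p)\le u_b(B,\p)\quad\text{and}\quad
v(S)-p(S\setminus A_i)-u_b(S_i,\p)\le H_m\,p_i(B).
\]
Once $B$ and the $S_i$ are fixed, these inequalities are linear in $\p$.
By the small-solution bound, $\p$ can be taken to have polynomial
size.\qed
\end{proof}

\begin{proposition}\label{prop:in3}
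A coverage game that has a $1$-stable outcome has one of polynomial
bit-size. Deciding whether it has one is in $\Sigma_3^p$.
\end{proposition}
\begin{proof}
Let $(\p,B)$ be $1$-stable. For every $i$ and $S$, the following system
in $q$ is then infeasible:
\begin{equation}\label{eq:dev}
q\ge0,\qquad S\in D(q,\p_{-i}),\qquad q(S\cap A_i)>p_i(B).
\end{equation}
It has the form $Yq\le d(\p)$, with one row strict. The matrix $Y$ has
entries in $\{0,\pm1\}$ and does not depend on $\p$. Each entry of
$d(\p)$ is an affine function of $\p$ of polynomial size. By Motzkin's
transposition theorem, there is a $\lambda\ge0$ with $\lambda^TY=0$ such
that either $\lambda^Td(\p)<0$, or $\lambda^Td(\p)\le0$ and $\lambda$ is
positive on the strict row.

Decompose $\lambda$ into extreme rays of the cone
$\{\lambda\ge0:\lambda^TY=0\}$. One of these rays is again such a
certificate. An extreme ray has at most $m+1$ nonzero entries, and by
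Cramer's rule it can be scaled to have polynomial size. Fix such a ray
for each pair $(i,S)$. This gives one weak or strict linear inequality
in $\p$, of polynomial size, that guarantees the infeasibility
of~\eqref{eq:dev}. Add the inequalities expressing $\p\ge0$ and
$B\in D(\p)$. The resulting system is feasible, and each of its
solutions forms a $1$-stable outcome with $B$. The small-solution bound
gives the first claim.

By the same bound, it suffices to test~\eqref{eq:dev} on vectors $q$ of
polynomial size. Existence can thus be written as follows. There exist
$\p,B$ such that for all $i,S,q$ there exists $S'$ for which
$u_b(S,\p)\le u_b(B,\p)$, and either $q(S\cap A_i)\le p_i(B)$ or the
buyer strictly prefers $S'$ to $S$ at $(q,\p_{-i})$.\qed
\end{proof}

\begin{remark}
One might hope to shorten this proof by assuming that sold items are
priced at their marginal values, as stated in~\cite{LOBR15}. However,
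unsold items can hold prices down. Let $A_1=\{a,a'\}$ and $A_2=\{c\}$,
with needs $\{a,a'\}$, $\{a',c\}$ and $\{c\}$ of weight $1$. At unit
prices, $\{a,c\}$ is a maximal demanded bundle and $M_1=M_2=1$, so the
outcome is $1$-stable. Yet $v(\{a,c\})-v(\{a\})=2$. We therefore argue
directly in the VC game throughout.
\end{remark}

\subsection{How hard is it to recognize a stable market?}
\label{sec:three}

\begin{theorem}\label{thm:three}
Let $\eps>0$, and suppose that $\alpha(m)\le(1-\eps)\ln m$ for all large
$m$. Then $\Gap_\alpha$ is $\Sigma_3^p$-hard.
\end{theorem}

We reduce from a sentence
$\exists x\,\forall y\,\exists z\,\phi(x,y,z)$. The equilibrium will
choose $x$, a deviating node will choose $y$, and the buyer will reply
with $z$. If there is no suitable $z$, the buyer must take all that the
deviator offers in order to displace his children, and the deviator can
charge for nearly the whole saving. If there is one, the buyer can
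obtain most of the saving from a fraction of the offer. The deviator
then collects only about a $1/\ln m$ share of it.

\paragraph{The market}
Fix an integer $\beta\ge2$, and let $n$ be the number of variables in
$x$ and $y$ together. By adding dummy variables to $y$, assume that $n$
is at least the length of $\phi$ and is large in terms of $\beta$. With
$H_0=0$, put
\begin{gather*}
r=n^\beta,\qquad F(t)=\lfloor\beta^2H_t\rfloor,\qquad h=F(r),\qquad
K=\beta^2+3\beta,\\
L=2\beta\lceil\log_2h\rceil,\qquad
\alpha^*=\Big(1-\frac1\beta\Big)\frac{h-2}{K}.
\end{gather*}
Since $h=\Theta(\log n)$, for large $n$ we have $\beta\le n$, $h\le n$
and $1\le\alpha^*\le h/4$.

The tree is the complete $h$-ary tree of depth $L$. A node $i$ at depth
$d$ has $w_i=K^{-d}$. The root has $\rho_i=h$, and every other node has
$\rho_i=w_i/h^2$. Thus $(h-1)w_i\le\lp_i\le hw_i$ for all nodes.

Each internal node owns $r$ items labeled by each of the $2n$ literals
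over $(x,y)$. We call these items \emph{copies}, to distinguish them
from the items of selectors. Hence $m=2nr$. To form the parts, split the
$n$ variables into $h$ nonempty groups, and put each copy in the group
of its variable.

An assignment $\xi$ to $(x,y)$ is identified with its $n$ true literals.
It is \emph{good} if $\phi(\xi,z)$ holds for some $z$. For
$T\subseteq A_i$, let $t_\xi(T)$ be the largest $t$ such that $T$
contains at least $t$ copies of every literal of $\xi$. Note that $T$
meets all $h$ parts if $t_\xi(T)\ge1$.

There is one \emph{global} selector for each variable of $x$. Each
internal node $i$ also has \emph{local} selectors, which we construct
together with his hard needs. For a bundle $S$, let $T=S\cap A_i$, and
let $\delta$ be the number of absent children of $i$. The hard needs
will express that one of the following holds.
\begin{description}
\item[(P1)] $\delta\le1$.
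\item[(P2)] $t_\xi(T)=r$ for some $\xi$ such that $S$ contains the
global selectors' literals that agree with $\xi$.
\item[(P3)] $\delta\le F(t_\xi(T))$ for some good $\xi$.
\end{description}

\begin{lemma}\label{lem:encode}
The local selectors and hard needs of $i$ can be constructed in
polynomial time so that:
\begin{enumerate}
\item every regular bundle satisfies (P1), (P2) or (P3);
\item a bundle that satisfies (P1) or (P2) meets all hard needs of $i$;
\item a bundle that satisfies (P3) meets all hard needs of $i$ once its
literals from the local selectors of $i$ are replaced by a suitable
choice of one literal from each.
\end{enumerate}
\end{lemma}
\begin{proof}
We give a family of sets for each property. Let $\mathcal E_1$ consist
of the sets $A_c\cup A_{c'}$ for distinct children $c,c'$ of $i$. A
bundle meets all of them if and only if (P1) holds.

For a literal $\ell$ over $(x,y)$, let $V_\ell$ consist of its $r$
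copies in $A_i$, together with the global selector's item $\ell$ if
$\ell$ is a literal over $x$. Let $\mathcal E_2$ consist of the pairs
$\{a,a'\}$ with $a\in V_\ell$ and $a'\in V_{\bar\ell}$ for some $\ell$.
A bundle meets all of them if and only if, for every $\ell$, it contains
$V_\ell$ or $V_{\bar\ell}$. This is (P2).

Property (P3) depends only on $T$ and on the set of children that are
present. It is monotone in both, and can be checked in polynomial time
given $\xi$ and $z$. Introduce a variable $g_a$ for each $a\in A_i$ and
a variable $g_c$ for each child $c$. The Cook--Levin construction gives
a CNF formula $\Gamma$ in these and some auxiliary variables. An
assignment to the $g$'s extends to a satisfying assignment of $\Gamma$
if and only if the items and children marked true satisfy (P3). Create a
local selector for every variable of $\Gamma$. Let $\mathcal E_3$
consist of the clauses of $\Gamma$, viewed as sets of literals, and of
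the sets $\{\bar g_a,a\}$ and $\{\bar g_c\}\cup A_c$.

Suppose that a regular bundle $S$ meets all of $\mathcal E_3$. Extend
its local literals to a full assignment, which satisfies $\Gamma$. If
$g_a$ is true, then $\bar g_a\notin S$, so $a\in S$. Likewise, if $g_c$
is true, then $c$ is present. By monotonicity, $S$ satisfies (P3).
Conversely, suppose that $S$ satisfies (P3). Mark true exactly the items
and children that are present, and extend this to a satisfying
assignment. With these literals, $S$ meets all of $\mathcal E_3$.

The hard needs of $i$ are the unions $E_1\cup E_2\cup E_3$ with
$E_j\in\mathcal E_j$. They have the form required in a tree market, and
there are polynomially many. A bundle meets all of them if and only if
it meets every set in one of the three families. The lemma follows.\qed
\end{proof}

\begin{lemma}\label{lem:true}
If the sentence is true, then the market has a pure Nash equilibrium for
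every maximal decision function.
\end{lemma}
\begin{proof}
Choose $x^*$ such that $(x^*,y)$ is good for every $y$. Take a list
pricing $\p$ in which the global selectors offer only the literals of
$x^*$, and the local selectors offer both literals. We verify the
hypothesis of Lemma~\ref{lem:list}.

Let an internal node $i$ deviate to $q$. Let $S$ be a demanded bundle in
which $T=S\cap A_i$ has at least two items and $\delta$ children of $i$
are absent. Put
\[
Q=q(T),\qquad C=\sum_{i'\ne i}\lp_{i'},\qquad\mu=(h-1)w_i/K.
\]
It suffices to show that $Q\le K\mu$, since $K\mu\le\lp_i$.
By~\eqref{eq:charge}, each absent child $c$ of $i$ is charged at least
$\lp_c-\mu$. Every other vendor besides $i$ is charged at least his list
price. So $S$ costs at least $Q+C-\delta\mu$.

A transversal made of the cheapest item of $T$ and offered items of the
other vendors costs at most $Q/|T|+C$. Hence
\begin{equation}\label{eq:one}
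Q\,(1-1/|T|)\le\delta\mu.
\end{equation}
If $\delta\le1$, this gives $Q\le2\mu\le K\mu$.

Suppose that $\delta\ge2$. By Lemmas~\ref{lem:regular}
and~\ref{lem:encode}, $S$ satisfies (P2) or (P3). In the case of (P2),
the assignment $\xi$ extends $x^*$ and is therefore good. As
$\delta\le h=F(r)$, property (P3) then holds too. So there is a good
$\xi$ with $\delta\le F(t)$, where $t=t_\xi(T)$. Since $F(0)=0$, we have
$t\ge1$. In both of the cases below we use
$\beta^3/(\beta-1)\le\beta^2+2\beta$.

If $t=1$, then $|T|\ge n\ge\beta$ and $\delta\le\beta^2$.
So~\eqref{eq:one} gives $Q\le\mu\beta^3/(\beta-1)\le K\mu$.

If $t\ge2$, let $s=\lceil t/\beta\rceil$ and $t'=t-s\ge1$. Let $T'$
consist of the $t'$ cheapest copies in $T$ of each literal of $\xi$, so
that $q(T')\le Qt'/t$. Form a bundle from $T'$ and one offered item of
every other vendor, leaving out $F(t')$ children of $i$. It satisfies
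(P3) at $i$, and (P1) at all other internal nodes. Every local literal
is on offer, so by Lemma~\ref{lem:encode} we can choose the bundle to
meet all hard needs. It then costs $q(T')+C-F(t')\mu$. Comparing it with
$S$ gives
\[
\frac st\,Q\le\big(F(t)-F(t')\big)\mu
\le\Big(\frac{\beta^2s}{t'+1}+1\Big)\mu.
\]
Since $t'+1\ge t(1-1/\beta)$ and $t/s\le\beta$, we obtain
$Q\le\big(\beta^3/(\beta-1)+\beta\big)\mu\le K\mu$.\qed
\end{proof}

\begin{lemma}\label{lem:false}
If the sentence is false, then the market has no $\alpha^*$-stable
outcome.
\end{lemma}
\begin{proof}
Suppose that $(\p,B)$ is $\alpha^*$-stable. We first note that
\begin{equation}\label{eq:floor}
\pi_i\ge w_i/\alpha^*\qquad\text{for every node }i.
\end{equation}
For the root this follows from Lemma~\ref{lem:structure}(1). Since
$h\ge4\alpha^*$, we have $(\sqrt h-\sqrt{\alpha^*})^2\ge\alpha^*$. So
if~\eqref{eq:floor} holds for $i$, then Lemma~\ref{lem:structure}(2)
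gives $\alpha^*\pi_c\ge\min\{w_c,w_i\}=w_c$ for each child $c$.

The transversal $B$ determines an assignment to $x$. Extend it to an
assignment $\xi$ that is not good. Fix an internal node $i$, and let
$\pi_{\min}$ and $\pi_{\max}$ be the least and greatest values of
$\pi_c$ among his children. We claim that
\begin{equation}\label{eq:gain}
R_i(\p)\ge(h-2)\,\pi_{\min}.
\end{equation}
Let $T_\xi\subseteq A_i$ consist of all $nr$ copies of the literals of
$\xi$. Let $i$ offer these at equal prices totaling $(h-2)\pi_{\min}$,
and withhold his other items. Call the new price vector $\p'$, and put
$C=\sum_{i'\ne i}\pi_{i'}$.

Form $S^*$ from $B$ by replacing the item of $i$ with $T_\xi$ and
removing the items of all children of $i$. This bundle satisfies (P2) at
$i$ and (P1) elsewhere, so it meets all hard needs. The children's
private needs have total weight $w_i/(Kh)$, which is less than
$\pi_{\min}$ by~\eqref{eq:floor}. Their items in $B$ have total price at
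least $(h-1)\pi_{\min}+\pi_{\max}$. Summing over the children $c$ of
$i$, we get
\begin{equation}\label{eq:planted}
\cost(S^*,\p')=(h-2)\pi_{\min}+C-\sum_c(\pi_c-\rho_c)<C-\pi_{\max}.
\end{equation}

Now let $S\in D(\p')$, and suppose that $T=S\cap A_i$ is a proper subset
of $T_\xi$. By Lemma~\ref{lem:regular}, $S$ is regular. Property (P2)
fails because $|T|<nr$. Every good assignment $\xi'$ differs from $\xi$
and so has $t_{\xi'}(T)=0$. Hence (P3) can hold only with $\delta=0$. It
follows that at most one child of $i$ is absent from $S$.

Form $S'$ from $S$ by replacing $T$ with the item of $i$ in $B$, and
adding the absent child's item in $B$, if there is such a child. Every
need that intersects $A_i$ contains all of $A_i$, or all the items of
some child of $i$. So $S'$ meets every need that $S$ meets, and
\[
C+\pi_i=\cost(B,\p)\le\cost(S',\p)\le\cost(S,\p')+\pi_i+\pi_{\max}.
\]
By~\eqref{eq:planted}, $S^*$ is then strictly better than $S$ at $\p'$,
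a contradiction. Thus every demanded bundle contains $T_\xi$, which
proves~\eqref{eq:gain}.

Stability now gives $(h-2)\pi_{\min}\le\alpha^*\pi_i$. By the definition
of $\alpha^*$, every internal node $i$ has a child $c$ with
\[
\frac{\pi_c}{w_c}\le\Big(1-\frac1\beta\Big)\frac{\pi_i}{w_i}.
\]
At the root this ratio is at most $h$. Descending through such children,
we reach a leaf whose ratio is at most
$h\,e^{-L/\beta}\le1/h<1/\alpha^*$. This
contradicts~\eqref{eq:floor}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:three}]
For fixed $\beta$, the tree has at most
$h^{L+1}=2^{O((\log\log n)^2)}$ nodes, so the market can be built in
polynomial time. As $n\to\infty$ we have $h\sim\beta^3\ln n$ and
$\ln m\sim(\beta+1)\ln n$. Therefore
\[
\frac{\alpha^*}{\ln m}\longrightarrow
\frac{\beta(\beta-1)}{(\beta+1)(\beta+3)}.
\]
Choose $\beta$ so that this limit exceeds $1-\eps$. Then
$\alpha(m)\le\alpha^*$ for all large $n$, and Lemmas~\ref{lem:true}
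and~\ref{lem:false} complete the reduction.\qed
\end{proof}

\subsection{How faithful can a discrete game be?}

A \emph{circuit game} has an explicit list of players, whose strategies
are bit strings and whose payoffs are computed by a Boolean circuit. The
PMVC game of a coverage market is an example. So is any variant of it in
which prices and sales are determined by a polynomial-time rule.

\begin{definition}
A \emph{discrete surrogate with loss $\alpha$} is a polynomial-time map
from coverage VC games to circuit games with two properties. If the VC
game admits a pure Nash equilibrium, then its image has one. If the
image has a pure Nash equilibrium, then the VC game admits an
$\alpha(m)$-equilibrium.
\end{definition}

\begin{corollary}\label{cor:surrogate}
There is a discrete surrogate with loss $H_m$. Unless
$\Sigma_3^p=\Sigma_2^p$, for no $\eps>0$ is there one whose loss is at
most $(1-\eps)\ln m$ for all large $m$.
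\end{corollary}
\begin{proof}
A circuit game has a pure equilibrium if and only if there exists a
profile from which all deviations are unprofitable. A surrogate with
loss $\alpha$ therefore places $\Gap_\alpha$ in $\Sigma_2^p$, and the
second claim follows from Theorem~\ref{thm:three}.

For the first claim we use a standard gadget (cf.~\cite{SV12}). Write
membership in the language $\mathcal L$ of Proposition~\ref{prop:in2} as
$\exists y_1\forall y_2\,V(y_1,y_2)$, where $V$ is a circuit computed
from the game. Player $j\in\{1,2\}$ chooses $y_j$ and one further bit.
If $V$ accepts, the payoffs are $(2,0)$. Otherwise they are $(1,1)$ if
the two bits agree, and $(0,2)$ if they differ. In a rejecting profile,
one of the players gains by flipping his bit. An accepting profile is an
equilibrium exactly when $V$ accepts $y_1$ with every $y_2$. So the
circuit game has a pure equilibrium if and only if the VC game is in
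$\mathcal L$.\qed
\end{proof}

\section{Special Case: Catalogues of Fixed Size}\label{sec:star}

We now fix $m\ge2$ and a constant $\alpha$ with $1\le\alpha<m$. Trees of
depth one will suffice to locate the second threshold.

\begin{definition}[Star market]
Let $N\ge2m^3/(\sqrt m-\sqrt\alpha)^2$ be an integer. A \emph{star
market} with parameter $N$ is a tree market of depth one with $h=m$. Its
root $o$ owns $m$ items and has $\rho_o=N/(2m^2)$. Every leaf $f$ has
$w_f=1$ and $\rho_f=1/(2m)$. No hard need contains an item of the root.
\end{definition}
We identify each leaf with his item. Let $x$ be an assignment to the
selectors' variables. A set $Z$ of leaves is \emph{$x$-removable} if the
literals of $x$, together with the leaves outside $Z$, meet all hard
needs.

The valuation is symmetric in the items of the root. Moreover, in a
bundle from which $d$ leaves are absent, each item of the root beyond
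the first adds exactly $d$ to the value.

\begin{lemma}\label{lem:star}
Consider a star market with parameter $N$.
\begin{enumerate}
\item If for some $x$ every $x$-removable set has size at most
$N/(2m^3)$, then there is a pure Nash equilibrium for every maximal
decision function.
\item If for every $x$ there is an $x$-removable set of size $N$, then
there is no $\alpha$-stable outcome.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, take a list pricing in which the selectors offer
only the literals of $x$. Let the root deviate, and let $S$ be a
demanded bundle with at least two of his items. By
Lemma~\ref{lem:regular}, the set $Z$ of absent leaves is $x$-removable.
Each item of the root in $S$ has marginal value $|Z|$, so its price is
at most $|Z|$. The root earns at most $m|Z|\le N/(2m^2)=\lp_o$, and
Lemma~\ref{lem:list} applies.

For the second part, suppose that $(\p,B)$ is $\alpha$-stable. By
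Lemma~\ref{lem:structure}(1), we have $N/(2m^3)\le\pi_o\le\rho_o$. Hence
$(\sqrt m-\sqrt\alpha)^2\pi_o\ge1$, and Lemma~\ref{lem:structure}(2)
gives $\pi_f\ge1/\alpha>1/m$ for every leaf $f$. Let $x$ be the
assignment in $B$, and let $Z$ be an $x$-removable set of size $N$.

Let the root price all his items at $\pi_o$. Removing $Z$ from $B$ and
adding the other items of the root now changes the cost by
\[
(m-1)\pi_o-\sum_{f\in Z}(\pi_f-\rho_f)<m\rho_o-\frac N{2m}=0.
\]
On the other hand, no bundle with at most one item of the root costs
less than $B$. Indeed, by symmetry we may assume that this item is the
one in $B$, and then the deviation has not changed the bundle's cost.

So a demanded bundle $S$ has at least two items of the root. If $d$
leaves are absent from $S$, then $d\ge\pi_o$, as otherwise the buyer
would drop one of those items. Hence $S\cup A_o$ is demanded as well.
This gives $R_o(\p)\ge m\pi_o>\alpha\pi_o$, a contradiction.\qed
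\end{proof}

The simplest star market already shows that
Proposition~\ref{prop:exist} cannot be improved.

\begin{theorem}\label{thm:example}
For every $m\ge2$ and $1\le\alpha<m$, there is a coverage VC game that
admits no $\alpha$-equilibrium, in which one vendor owns $m$ items and
all others own one item. Its PMVC game has a welfare-maximizing pure
Nash equilibrium.
\end{theorem}
\begin{proof}
Take a star market with $N$ leaves, no selectors and no hard needs. The
set of all leaves is removable, so Lemma~\ref{lem:star}(2) applies.
Every transversal meets all needs and, as noted after
Lemma~\ref{lem:list}, is an equilibrium of the PMVC game.\qed
\end{proof}

\begin{theorem}\label{thm:two}
Fix $m\ge2$ and $1\le\alpha<m$. For coverage VC games whose largest
catalogue has size $m$, it is $\Sigma_2^p$-complete to distinguish those
that admit a pure Nash equilibrium from those that admit no
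$\alpha$-equilibrium.
\end{theorem}
\begin{proof}
We reduce from Theorem~\ref{thm:pcp}. Let $\psi(x,y)$ have $s$ clauses.
Choose a constant $\tau$ with $(1-\gamma)^\tau\le1/(2m^3)$, and put
$N=s^\tau$. By repeating all clauses a constant number of times, we may
assume that $N$ is large enough for a star market and that $N\ge2m^3$.

There is a selector for each variable of $x$. There is a leaf for each
$\tau$-tuple of clauses and each choice of one literal from every clause
in the tuple, provided that no two chosen literals are complementary.
For every ordered pair of distinct leaves $f,f'$ we add these hard
needs:
\begin{itemize}
\item $\{f,f'\}$, if the two leaves have the same tuple or choose
complementary literals;
\item $\{f,f',\ell\}$, for each literal $\ell$ over $x$ chosen by $f$.
\end{itemize}
The resulting star market has polynomial size.

In the \emph{No} case, for every $x$ there is a $y$ that satisfies
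$\psi$. For each tuple, take one leaf that chooses only true literals.
These $N$ leaves form an $x$-removable set. By Lemma~\ref{lem:star}(2),
the game admits no $\alpha$-equilibrium.

In the \emph{Yes} case, let $x$ be the promised assignment, and let $Z$
be $x$-removable with $|Z|\ge2$. The leaves of $Z$ have distinct tuples.
Their chosen literals are consistent with each other and with $x$. So a
single $y$ satisfies, together with $x$, every clause in every one of
these tuples. It follows that $|Z|\le(1-\gamma)^\tau N\le N/(2m^3)$. The
last bound also holds when $|Z|\le1$, so Lemma~\ref{lem:star}(1) gives a
pure Nash equilibrium.

For membership, guess an outcome $(\p,B)$ of polynomial size, as
Proposition~\ref{prop:in3} allows. For each $i$ and each
$T\subseteq A_i$, also guess a bundle of maximum utility among those
whose intersection with $A_i$ is $T$. One universal quantifier verifies
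these guesses and that $B\in D(\p)$. The guessed bundle for $T$ remains
optimal among such bundles when $i$ changes his prices. Each $R_i(\p)$
can thus be computed from at most $2^m$ linear programs, each with
constantly many variables and constraints.\qed
\end{proof}

\section{Conclusions and Future Work}

We have determined how unstable multi-item price competition for a
single buyer can be under deterministic tie-breaking: the best factor
that can always be guaranteed is exactly $m$. For coverage valuations,
recognizing stable markets is complete for the third level of the
polynomial hierarchy. It drops to the second level at a factor of
$(1\pm o(1))\ln m$. Unless the hierarchy collapses, the same factor is
the price of replacing the pricing game by an efficiently computable
discrete one.

Our lower bounds use many vendors, and the complexity with a constant
number of vendors is left open. They also use the assumption that the
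buyer resolves ties deterministically, so they say nothing about a buyer
who may split his custom at random. Another natural case is that of
gross substitutes. There the buyer's problem is tractable, so the source
of our third quantifier disappears. Finally, we have located the first
threshold only up to lower-order terms, and do not know whether
$\Sigma_3^p$-hardness persists all the way to $H_m$.

\end{document}
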